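# Safe Tracking of Time-Varying Optima with Gaussian Processes: Sharp Drift Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian optimization maximizes an unknown reward without violating unknown constraints. TVSafeOpt remains safe when these functions drift, but its near-optimality theorem requires a stationary problem and gives up a safety margin equal to the total drift. We prove near-optimality for problems that never stop changing. At every time after a start-up period, our algorithm SafeTrack covers a moving $\epsilon$-reachable safe set and recommends a decision that is $\epsilon$-optimal over it. The total drift may be arbitrarily large. We also determine, up to logarithmic factors, the largest drift per step that can be tolerated in the worst case. For noise level $\sigma$ and a spatio-temporal kernel with information gain $\gamma$, it is $\epsilon^3/(\sigma^2\gamma)$. For a spatial kernel alone, it is $\epsilon^3/(\sigma^2\gamma^{4/3})$. The corresponding exponent without constraints is $1$, so safety has a polynomial price. For Matérn kernels, we show that this price disappears.

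## 1 Introduction

A learner picks a decision $x_t$ from a finite set $\mathcal X$ at each time $t\in\mathcal T=\{0,\dots,T\}$. Its aim is to follow the solution of

$$\max_{x\in\mathcal X} f(x,t)\quad\text{subject to}\quad c_i(x,t)\ge0,\quad i\in\mathcal I_c=\{1,\dots,m\}.\tag{1}$$

The reward and the $m\ge1$ constraints are unknown, are observed with noise, and change by at most $L(t)$ between times $t$ and $t+1$. Every evaluated decision must be *safe*, meaning feasible at the time of evaluation. The learner starts from a safe seed $S_0$ and may stop if it loses track of the safe region.

Li et al. [1] introduced TVSafeOpt for this problem. Their near-optimality result [1, Theorem 2.6] treats the stationary case. It shows that one of the first $k^*$ recommendations is $\epsilon$-optimal over $\bar R_{\epsilon+\bar L}(S_0)$, the set reachable from $S_0$ with margin $\epsilon+\bar L$, where $\bar L\ge\sum_tL(t)$. The time $k^*$ is of order $|\bar R_0(S_0)|\beta\gamma/\epsilon^2$, and the confidence factor $\beta$ itself grows like the information gain $\gamma$. Under persistent drift, $\bar L$ grows with $T$ and this benchmark collapses to $S_0$. The non-stationary case is left open in [1, Section 4].

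### 1.1 Related Work

**Safe Bayesian Optimization** The reachable-set benchmark is due to Sui et al. [2] and was extended to several constraints in [3]. Prajapat et al. [4] removed the cardinality factor for stationary constraints, obtaining exploration time $O(\beta\gamma/\epsilon^2)$. The factor $\beta$ reflects a real cost of adaptive designs [5].

**Time-Varying Bayesian Optimization** Without constraints, Hong et al. [6] obtain dynamic regret $\tilde O(\gamma^{1/3}V^{1/3}T^{2/3})$ for total variation $V$. With $V=LT$, this gives average accuracy $\epsilon$ up to drift of order $\epsilon^3/\gamma$. Lower bounds appear in [7, 8], and Iwazaki and Takeno [7] match them for Matérn kernels. These algorithms may sample anywhere from the first step, whereas a safe learner gains access to decisions one after another.

**Time-Varying Safe Optimization** Holzapfel et al. [9] detect changes and restart from a backup decision. Hamoud et al. [10] obtain zero violation and sublinear dynamic regret in online convex optimization with slowly changing constraints. We know of no earlier guarantee for tracking the reachable optimum of (1) under persistent drift.

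### 1.2 Methodology and Contributions

**Methodology** SafeTrack works in epochs. Each epoch re-explores the reachable set from the decisions certified in the previous one, and must finish before the drift consumes the margin. The main obstacle is that regression on $k$ points can amplify drift by $\sqrt k$, as it amplifies misspecification [11]. Sampling in random order removes this effect [6, 7], but a safe learner can do so only at decisions it has already certified. We therefore resample the whole design after every $k$ additions. This lengthens the epoch by a factor of about $\gamma/k$, and the two costs balance at $k\approx\gamma^{2/3}$.

To avoid the factor $\beta$, a second estimator audits the first without influencing the law of the design. This step draws on the reusable holdout [12], the exponential mechanism [13] and the update-on-error scheme of [14].

**Contributions** a) We prove safety and near-optimality under persistent drift, with no dependence on $\bar L$ in the benchmark. b) We prove matching lower bounds: above the thresholds below, no algorithm can even keep operating safely. The table suppresses logarithms and the norm bound.

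| Prior knowledge | Critical drift per step | Achieved in | Lower bound |
|---|---|---|---|
| Spatio-temporal kernel, as in [1] | $\epsilon^3/(\sigma^2\gamma)$ | Corollary 2.6 | Proposition 3.1 |
| Spatial kernel | $\epsilon^3/(\sigma^2\gamma^{4/3})$ | Corollary 2.6 | Theorem 3.2 |
| Spatial Matérn-$\nu$ kernel on $[0,1]^q$ | $\epsilon^{3+q/\nu}/\sigma^2$ | Theorem 2.7 | Proposition 3.1 |

The first two rows are worst cases over kernels. The third agrees with the unconstrained rate of [7].

## 2 SafeTrack Algorithm

### 2.1 Assumptions

Let $\mathcal I=\{0\}\cup\mathcal I_c$ and $\mathcal V=\mathcal X\times\mathcal I$. The *slice* $h_t:\mathcal V\to\mathbb R$ is given by $h_t(x,0)=f(x,t)$ and $h_t(x,i)=c_i(x,t)$. All slices are fixed before the run. Kernels are positive semidefinite with diagonal at most $1$, and $\|\cdot\|_\kappa$ is the norm of the reproducing kernel Hilbert space (RKHS). The kernel, metric and constants below are known.

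**Assumption 2.1.** Each $c_i(\cdot,t)$ is $L_x$-Lipschitz for a metric $d$, and $\|h_{t+1}-h_t\|_\infty\le L(t)$. In addition, one of the following holds.

- **(A)** The function $h:(v,t)\mapsto h_t(v)$ has $\|h\|_\kappa\le B$ for a kernel $\kappa$ on $\mathcal V\times\mathcal T$.
- **(B)** Every slice has $\|h_t\|_\kappa\le B$ for a kernel $\kappa$ on $\mathcal V$.

Model (A) is that of [1]. For a product of a spatial and a temporal kernel, it implies (B).

**Assumption 2.2.** The observations are $y_t^i=h_t(x_t,i)+\varepsilon_t^i$ for $i\in\mathcal I$. The noise vectors are i.i.d. over time, with centered $\sigma$-sub-Gaussian coordinates.

**Assumption 2.3.** A nonempty set $S_0$ is given with $c_i(x,0)\ge\epsilon$ for all $x\in S_0$ and $i\in\mathcal I_c$.

This margin is used only to keep $S_0$ safe during the first epoch.

Let $\gamma_s$ be the maximum of $\frac12\ln\det(I+\sigma^{-2}\mathbf G)$ over kernel matrices $\mathbf G$ of at most $s$ points. Under (B), repetitions are allowed. Under (A), the points have distinct times within a window of $s$ consecutive steps. For kernels invariant under time shifts, this is the information gain used in [1]. Let $\Delta(s)$ be the largest sum of at most $s$ consecutive values $L(t)$.

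For accuracy $\epsilon>0$ and failure probability $\delta\in(0,1)$, set

$$\ell=\lceil\log_2|\mathcal X|\rceil+7,\qquad \Lambda=\ln\frac{14T|\mathcal V|}{\delta},\qquad \eta=\frac{\epsilon}{32\ell},\qquad \lambda=\frac{\eta^2}{B^2},$$

$$n=\left\lceil6\Lambda(2+\sigma/\eta)^2+\sigma^2/\lambda\right\rceil,\qquad K=\lceil32\Lambda\rceil,\qquad Q=n\big((\ell+1)K+3\big).$$

Let $J$ be the least positive integer with $J\ge4\gamma_{JQ}$, which exists because the domain is finite. Take $k=J$ under (A), and any $k\in\{1,\dots,J\}$ under (B). Finally, put

$$W=JQ,\qquad N=\lceil J/k\rceil W.$$

### 2.2 Safety Updates

**Schedule** An *epoch* lasts $N$ steps and starts with a seed set $A$ and no data. It consists of $\lceil J/k\rceil$ *cycles* of $W$ steps. A cycle has a *refresh block* of $Jn$ steps, then $k$ *rounds*, then padding. A round has $(\ell+1)K$ *test slots*, one *label slot* and one *monitor slot*, each of $n$ steps. This schedule is fixed. In every unused step, the algorithm idles by evaluating a fixed element of $A$.

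**Two estimators** Before round $j$, the algorithm holds a list of pairs $v_l=(x^{(l)},i_l)$ for $l<j$. Each has a label $w_l$ and a monitor label $\tilde w_l$. Initially, these are the averages of $y_t^{i_l}$ at $x^{(l)}$ over the label slot and the monitor slot of round $l$, respectively.

Under (B), let $\phi_j(v)=\kappa(v,\cdot)$. Under (A), let $\phi_j(v)$ be the average of $\kappa((v,t),\cdot)$ over the monitor slot of round $j$. The Gaussian process posterior variance is

$$\sigma_j^2(v)=\min_{a\in\mathbb R^{j-1}}\Big\{\Big\|\phi_j(v)-\sum_{l<j}a_l\phi_l(v_l)\Big\|_\kappa^2+\lambda\|a\|_2^2\Big\}.\tag{2}$$

With $a$ the minimizer, the *predictor* and the *monitor* are the posterior means

$$\mu_j(v)=\sum_{l<j}a_lw_l,\qquad g_j(v)=\sum_{l<j}a_l\tilde w_l.$$

A decision $x$ is *covered* if $\sigma_j^2(x,i)\le\lambda$ for every $i\in\mathcal I$.

**Refresh** At each step $t$ of a refresh block, draw $l_t$ uniformly and independently from $\{1,\dots,J\}$. Evaluate $x^{(l_t)}$ if that entry exists, and idle otherwise. Afterwards, replace every monitor label by

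$$\tilde w_l=w_l+\frac1n\sum_{t:\,l_t=l}\big(y_t^{i_l}-w_l\big).\tag{3}$$

**Audit** The audit looks for a safe, covered decision at which the predictor is wrong. For $\mathbf y\in\mathbb R^{\mathcal I}$, define

$$u(x,\mathbf y)=\min\Big\{\ell,\ \max_{i\in\mathcal I}\frac{|y_i-\mu_j(x,i)|}{8\eta},\ \min_{i\in\mathcal I_c}\frac{y_i}{8\eta}\Big\},\qquad \psi(u)=2^u\,\mathbf 1\{u\ge3\}.$$

The third entry of the minimum is omitted when $x\in A$. The test slots run through the levels $p=2\ell,2\ell-1,\dots,\ell$, with $K$ slots per level. A slot at level $p$ proceeds as follows.

1. For covered $x$, set $\pi^+(x)=2^{-p}\psi\big(u(x,g_j(x,\cdot))+1\big)$. Stop the algorithm if these numbers sum to more than $1$.
2. Draw $x$ with probability $\pi^+(x)$, and idle with the remaining probability.
3. Evaluate $x$ throughout the slot, and let $\bar{\mathbf y}$ be the average observation.
4. *Report* $x$ with probability $\min\{1,\,2^{-p}\psi(u(x,\bar{\mathbf y}))/\pi^+(x)\}$. Otherwise discard the data.

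The audit ends at its first report. It is *silent* if there is none.

### 2.3 Safe Exploration and Exploitation

A silent audit is followed by an *expansion*, which uses no evaluations. Start from $S=A$. While every element of $S$ is covered, add a decision $x\notin S$ satisfying

$$\forall i\in\mathcal I_c\ \ \exists x'\in S:\quad \mu_j(x',i)-L_xd(x,x')\ge\epsilon/2.\tag{4}$$

The expansion is *blocked* if $S$ comes to contain an uncovered decision. It is *complete* if all of $S$ is covered and nothing can be added. Ties are broken in a fixed order.

**Algorithm 1 (SafeTrack).** Set $A_0=S_0$. For each epoch $e=0,1,\dots$ that fits in $\mathcal T$, take $A=A_e$ and an empty list. Refresh at the start of each cycle, and run rounds $j=1,\dots,J$ as follows.

1. Audit. If $x$ is reported, append $v_j=(x,i)$, where $i$ maximizes $|\bar y_i-\mu_j(x,i)|$.
2. If the audit is silent, expand. If the expansion is blocked, append some $v_j\in S\times\mathcal I$ with $\sigma_j^2(v_j)>\lambda$.
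3. If a pair was appended, measure $w_j$ and $\tilde w_j$ and go to the next round.
4. If the expansion is complete, set
$$A_{e+1}=\Big\{x\in S:\min_{i\in\mathcal I_c}\mu_j(x,i)\ge\epsilon/2\Big\},$$
store a maximizer of $\mu_j(\cdot,0)$ over $A_{e+1}$, and idle until the epoch ends.

The algorithm stops after an epoch in which no expansion completes or $A_{e+1}$ is empty. It idles during a final partial epoch.

For $eN\le t<(e+1)N$, the safe set is $S_t=A_e$. For $e\ge1$, the recommendation $\hat x_t$ is the maximizer stored in epoch $e-1$. After stopping, $S_t=\varnothing$.

### 2.4 Safety Guarantee

Both guarantees use the conditions

$$N\le T,\qquad \Delta(N)\le\eta,\qquad\text{and, under (B),}\quad \sqrt k\,\Delta(W)\le\eta.\tag{5}$$

These restrict the drift within one epoch only.

**Theorem 2.4.** Suppose Assumptions 2.1–2.3 and (5) hold. With probability at least $1-\delta$, every evaluation made by SafeTrack is safe, and every element of $S_t$ is safe at time $t$, for all $t\in\mathcal T$.

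The proof, in Appendix A, uses the cancellation of $\pi^+$ from the probability of a report. As long as the monitor is accurate, its noise does not affect the law of the design.

### 2.5 Near-Optimality Guarantee

Call a set $S$ *$(a,t)$-closed* if it contains every $x$ such that

$$\forall i\in\mathcal I_c\ \ \exists x'\in S:\quad c_i(x',t)-L_xd(x,x')\ge a.$$

Let $\bar R_a^t(S)$ be the smallest $(a,t)$-closed superset of $S$. This is the reachable set of [1, 3] for the slice at time $t$. Define the *moving reachable set* by

$$\mathcal R_{-1}=S_0,\qquad \mathcal R_t=\bar R^t_\epsilon\Big(\big\{x\in\mathcal R_{t-1}:\min_{i\in\mathcal I_c}c_i(x,t)\ge\epsilon\big\}\Big).$$

It is the set held by an oracle that, at each step, drops the decisions with margin below $\epsilon$ and then expands instantly as far as it can. This set can leave $S_0$, split into components, and pass through openings that later close. By Lipschitz continuity, all its elements have margin at least $\epsilon$ at time $t$.

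**Theorem 2.5.** Suppose Assumptions 2.1–2.3 and (5) hold. With probability at least $1-\delta$, the conclusion of Theorem 2.4 holds and, simultaneously for all $N\le t\le T$, we have $\mathcal R_t\subseteq S_t$. Whenever $\mathcal R_t\ne\varnothing$, the algorithm is therefore still running, and moreover

$$f(\hat x_t,t)\ge\max_{x\in\mathcal R_t}f(x,t)-\epsilon.$$

**Corollary 2.6.** Let $\epsilon\le\sigma$ and $L(t)\le L$. Put $\gamma=1+\gamma_W$ and $\Xi=C(1+B^2)\Lambda^6$, with $C$ a large absolute constant. The drift conditions in (5) hold in each of the following cases.

- Under (A), if $L\le\epsilon^3/(\Xi\sigma^2\gamma)$. Here $N\le\Xi\sigma^2\gamma/\epsilon^2$.
- Under (B) with $k=\lceil J^{2/3}\rceil$, if $L\le\epsilon^3/(\Xi\sigma^2\gamma^{4/3})$. Here $N\le\Xi\sigma^2\gamma^{4/3}/\epsilon^2$.

Unlike [1, Theorem 2.6], Theorem 2.5 needs no stationarity and holds at every time $t\ge N$. It also gives a larger benchmark when the problem does settle. If $S_0$ keeps margin $\epsilon$ throughout, then $\mathcal R_t\supseteq\bar R^t_\epsilon(S_0)\supseteq\bar R^t_{\epsilon+\bar L}(S_0)$, however large $\bar L$ is. When $L\equiv0$, one can take $k=J$ in either model, and the start-up time has neither the factor $|\bar R_0(S_0)|$ nor the factor $\beta$.

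For Matérn kernels, local regression avoids the amplification of drift. Local polynomial estimators have been used for these kernels before, for example in [15].

**Theorem 2.7.** Let $\mathcal X\subset[0,1]^q$. Replace (A) and (B) by the condition that each $h_t(\cdot,i)$ has norm at most $B$ for a fixed Matérn kernel of smoothness $\nu>0$. Let $\epsilon\le\min\{\sigma,B\}$. There are

$$\eta'=\tilde\Omega(\epsilon),\qquad N'=\tilde O\big(\sigma^2B^{q/\nu}\epsilon^{-2-q/\nu}\big)$$

such that, if $N'\le T$ and $\Delta(N')\le\eta'$, a variant of SafeTrack satisfies the conclusions of Theorem 2.5 with $N'$ in place of $N$.

Appendix B proves these results.

## 3 Worst-Case Examples

In this section $m=1$, the reward is zero, and the noise is $\mathcal N(0,\sigma^2)$. Finite-rank kernels are taken to vanish on the reward index. An instance is *trackable* if Assumption 2.3 holds and $\mathcal R_t\neq\varnothing$ for all $t$. An algorithm *fails* if it stops or makes an unsafe evaluation. Under (5), SafeTrack fails on a trackable instance with probability at most $\delta$.

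A kernel of rank $D$ has $\gamma_s\le\frac D2\ln(1+s/(D\sigma^2))$, so $\gamma=\tilde O(D)$ in Corollary 2.6. It thus suffices to prove lower bounds in terms of rank.

### 3.1 A Vanishing Plateau

The first example adapts the usual hidden-bump argument (see [7, 8]). All decisions but one become unsafe.

**Proposition 3.1.** Let $M\ge4$, $L\ge4\epsilon^3/(\sigma^2M)$ and $T\ge\epsilon/L+1$. There is a family of trackable instances with drift at most $L$ such that every algorithm fails with probability at least $1/2$ on one of them. The family satisfies (A) with rank at most $M+2$ and $B=6\epsilon$. For any $B$ with $\epsilon/B$ small enough, it can also be realized in the model of Theorem 2.7 with $M=\Theta((B/\epsilon)^{q/\nu})$.

### 3.2 A Corridor with Hidden Hazards

**Theorem 3.2.** Let $r\ge2$ be a power of two, let $D=4r^6+3$, and let $\epsilon\le\sigma/32$. There are a domain with $|\mathcal X|\le5D^{4/3}$, a metric, a Lipschitz constant, a seed and a kernel of rank at most $D$ with the following property. If

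$$B\ge15\epsilon,\qquad L\ge10^6\,\frac{\epsilon^3}{\sigma^2D^{4/3}},\qquad T\ge\frac{D^7\sigma^2}{\epsilon^2},$$

then every randomized algorithm fails with probability at least $0.99$ on some trackable instance satisfying Assumption 2.1(B) with $L(t)\equiv L$.

The learner must repeatedly cross a corridor of about $D^{1/3}$ sections. Each section has private features, and all sections share further features. A hazard first hides in the private features of a section not yet visited. Just before the learner arrives, it moves to the shared features, where detection from a distance takes about $D\sigma^2/\epsilon^2$ steps. The move changes the constraint by only $O(\epsilon D^{-1/3})$. The learner must therefore wait in every section, and the corridor closes before it gets through.

Appendix C proves both lower bounds.

## 4 Limitations and Conclusion

**Limitations** The guarantees concern a new algorithm and say nothing further about TVSafeOpt. Unlike the safety theorem of [1], ours requires (5). The drift must be fixed in advance and have a known bound. We control the recommendation, as [1] does, but not the reward collected during exploration. The thresholds are sharp in the worst case, and Theorem 3.2 uses a polynomially long horizon. Constants and logarithms are not optimized, and we report no experiments.

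**Conclusions** A moving reachable optimum can be tracked safely under arbitrarily large total drift. For spatial kernels of rank $D$, the smallest workable margin in the worst case is $(\sigma^2L)^{1/3}D^{4/9}$, up to logarithmic factors. For spatio-temporal kernels of rank $D$, it is $(\sigma^2LD)^{1/3}$.

## A Proof of Safety Guarantee

Fix an epoch, condition on its past, and write $\bar h$ for its first slice. By (5), any two slices in the epoch differ by at most $\eta$.

Let $\mathcal E$ be the event that, in every test slot and label slot, each coordinate of the average noise has absolute value at most $\eta$. The sub-Gaussian tail bound gives

$$\mathbb P(\mathcal E^c)\le2N|\mathcal I|e^{-\Lambda}.$$

On $\mathcal E$, every test average and every label is within $2\eta$ of the corresponding value of any slice in the epoch.

Let $\omega$ collect the indices $l_t$ and the noise in the refresh blocks and monitor slots. Because the schedule is fixed, $\omega$ is independent of the test and label noise.

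**Lemma A.1.** Fix a list $(v_l,w_l)_{l<j}$ independently of $\omega$, with $|w_l-h_t(v_l)|\le2\eta$ throughout the epoch. Generate its monitor labels from $\omega$. If $\sigma_j^2(v)\le\lambda$, then $|g_j(v)-\bar h(v)|\le5\eta$ with probability at least $1-4e^{-\Lambda}$.

*Proof.* Let $a$ attain the minimum in (2). As in the fixed-design analysis of [16], each of the two terms in (2) is at most $\lambda$. Hence

$$\|a\|_2\le1,\qquad \Big|\Big\langle\theta,\ \phi_j(v)-\sum_la_l\phi_l(v_l)\Big\rangle\Big|\le\eta\quad\text{whenever }\|\theta\|_\kappa\le B.\tag{6}$$

The $a$-weighted sum of the noise averages over any fixed set of monitor slots is $(\sigma/\sqrt n)$-sub-Gaussian. It exceeds $\eta$ in absolute value with probability at most $2e^{-\Lambda}$.

Under (A), $\tilde w_l$ equals $\langle h,\phi_l(v_l)\rangle$ plus such a noise average. Also $|\langle h,\phi_j(v)\rangle-\bar h(v)|\le\eta$. Together with (6), this bounds the error by $3\eta$.

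Under (B), let $\hat h$ be the average slice over the refresh block of the current cycle. Then $\|\hat h\|_\kappa\le B$ and $\|\hat h-\bar h\|_\infty\le\eta$. By (6), it suffices to show that

$$\Big|\sum_la_l\big(\tilde w_l-\hat h(v_l)\big)\Big|\le3\eta.$$

At most $k$ entries were added after the refresh. Their drift contributes at most $\sqrt k\,\Delta(W)\le\eta$ by Cauchy–Schwarz. Their noise contributes at most $\eta$, by the bound above.

For the refreshed entries, set $a_l=0$ for all other $l\le J$. For $t$ in the refresh block, let $Y_t=a_{l_t}(y_t^{i_{l_t}}-w_{l_t})$, with $Y_t=0$ at idle steps. These $Jn$ variables are independent, and (3) gives

$$\sum_la_l\big(\tilde w_l-\hat h(v_l)\big)=\frac1n\sum_t(Y_t-\mathbb EY_t).$$

Let $\varsigma=\sigma+2\eta$ and $|s|\le1/\varsigma$. Put $\xi_l=sa_l(h_t(v_l)-w_l)+s^2a_l^2\sigma^2/2$, read as $0$ when $a_l=0$. Then $|\xi_l|\le|sa_l|\varsigma\le1$. Using $e^\xi\le1+\xi+\xi^2$, we get

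$$\mathbb Ee^{sY_t}\le\frac1J\sum_{l=1}^Je^{\xi_l}\le\exp\Big(s\,\mathbb EY_t+\frac{3s^2\varsigma^2}{2J}\Big).$$

Apply Chernoff's bound with $s=\pm\eta/(3\varsigma^2)$. The refreshed entries contribute more than $\eta$ with probability at most $2\exp(-n\eta^2/(6\varsigma^2))\le2e^{-\Lambda}$. ∎

We now transfer this bound to the list that the algorithm builds. In a given round, put

$$u^*(x)=u(x,\bar h(x,\cdot)),\qquad \Psi=\sum_{x\text{ covered}}\psi(u^*(x)-1).$$

Call level $p$ *overloaded* if $2^{-p}\Psi>1/16$. For every real $u$ we have $\psi(u+2)\le8\psi(u-1)+64$. A level that is not overloaded therefore satisfies

$$2^{-p}\sum_{x\text{ covered}}\psi(u^*(x)+2)\le\tfrac12+64|\mathcal X|2^{-\ell}\le1.\tag{7}$$

Call the epoch *good* if the following three conditions hold:

- The event $\mathcal E$ occurs.
- No overloaded level is reached.
- In every round reached, $|g_j(x,i)-\bar h(x,i)|\le5\eta$ for all covered $x$ and all $i$.

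**Lemma A.2.** The epoch is good with probability at least $1-\delta N/(2T)$. In a good epoch, the audit never stops the algorithm.

*Proof.* Fix the test and label noise at a value in $\mathcal E$. For each test slot, the average $\bar{\mathbf y}(x)$ that would be observed at $x$ is then determined for every $x$.

A *transcript* records, for each test slot, the reported decision or the absence of a report. It does not record unreported tests. The list, the labels $w_l$, the predictors, the covered sets and the expansions are functions of the transcript. The monitors are functions of the transcript and $\omega$.

Define an *ideal process* on transcripts. It follows Algorithm 1, except that it halts on reaching an overloaded level, and a slot at any other level $p$ reports each covered $x$ with probability

$$\pi(x)=2^{-p}\psi\big(u(x,\bar{\mathbf y}(x))\big).$$

The score $u(x,\cdot)$ is $1/(8\eta)$-Lipschitz in the supremum norm, so $|u(x,\bar{\mathbf y}(x))-u^*(x)|\le1$. Since $\psi$ is nondecreasing, (7) gives

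$$2^{-p}\Psi\le\sum_x\pi(x)\le1.$$

Thus the ideal process is well defined, and it is independent of $\omega$.

Level $2\ell$ is never overloaded, since $\Psi\le|\mathcal X|2^{\ell-1}$. At the level just before the first overloaded one, each slot reports with probability greater than $1/32$. A given round therefore reaches an overloaded level with probability at most $e^{-K/32}\le e^{-\Lambda}$. Moreover, Lemma A.1 applies conditionally on the entire ideal transcript. The pair consisting of the ideal transcript and $\omega$ is therefore good except with probability at most $J(1+4|\mathcal V|)e^{-\Lambda}$.

Now fix $\omega$ and a complete transcript that is good for $\omega$. Along it, the monitor and the test averages differ by at most $7\eta$ at covered decisions. Hence

$$\pi(x)\le\pi^+(x)\le2^{-p}\psi(u^*(x)+2).$$

By (7), the actual audit does not stop the algorithm. It reports $x$ with probability exactly $\pi(x)$, because $\pi^+(x)$ cancels. Unreported tests have no later effect. So this transcript has the same probability in the actual and ideal processes.

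Summing over the good transcripts and integrating over $\omega$ shows that the two processes are good with the same probability. The total failure probability is at most

$$\big(2N|\mathcal I|+J+4J|\mathcal V|\big)e^{-\Lambda}\le7N|\mathcal V|e^{-\Lambda}=\frac{\delta N}{2T}.\qquad∎$$

**Lemma A.3.** In a good epoch, every set $S$ produced by an expansion has the following properties.

1. If $x\in S\setminus A$, then $\bar h(x,i)\ge\epsilon/4$ for all $i\in\mathcal I_c$.
2. If $x\in S$ is covered, then $|\mu_j(x,i)-\bar h(x,i)|\le\epsilon/4$ for all $i\in\mathcal I$.

*Proof.* The audit was silent, so it reached level $\ell$, which was not overloaded. Thus $\Psi\le2^{\ell-4}$, and no covered decision has $u^*(x)=\ell$. Since $8\eta\ell=\epsilon/4$, the bound in part 2 holds at every covered $x$ that lies in $A$ or satisfies the bound in part 1.

Now use induction on the order of insertion. When $x$ is added by (4), its witnesses $x'$ are covered and satisfy part 2. Therefore

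$$\bar h(x,i)\ge\mu_j(x',i)-\epsilon/4-L_xd(x,x')\ge\epsilon/4.$$

This proves part 1 for $x$, and hence part 2 if $x$ is covered. ∎

*Proof of Theorem 2.4.* There are at most $(T+1)/N\le2T/N$ full epochs. By Lemma A.2, all those that are run are good with probability at least $1-\delta$. Work on this event.

The set $A_0$ is safe throughout epoch $0$, by Assumption 2.3. Suppose $A_e$ is safe throughout epoch $e$. A tested decision $x\notin A_e$ has $\pi^+(x)>0$. Hence $g_j(x,i)\ge16\eta$ and $\bar h(x,i)\ge11\eta$ for all $i\in\mathcal I_c$. Every other evaluated decision was tested earlier, lies in $A_e$, or falls under Lemma A.3(1). All these decisions are safe throughout the epoch.

By Lemma A.3(2), every element of $A_{e+1}$ has margin at least $\epsilon/4\ge2\eta$ at time $eN$. It is therefore safe throughout epoch $e+1$, which completes the induction. ∎

## B Proof of Near-Optimality Guarantee

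### B.1 Bounding the Number of Rounds

**Lemma B.1.** In a good epoch, some expansion completes.

*Proof.* Otherwise, all $J$ rounds append a pair. Let $\mathbf G$ be the Gram matrix of $\phi_j(v_j)$ for $j\le J$, and let $\mathbf w$ be the vector of labels. Successive Schur complements of $\mathbf G+\lambda I$ give

$$\prod_j\big(1+\sigma_j^2(v_j)/\lambda\big)=\det(I+\mathbf G/\lambda)\tag{8}$$

and the ridge regression identity of [17],

$$\sum_j\frac{(w_j-\mu_j(v_j))^2}{1+\sigma_j^2(v_j)/\lambda}=\lambda\mathbf w^\top(\mathbf G+\lambda I)^{-1}\mathbf w=\min_\theta\Big\{\sum_j\big(w_j-\langle\theta,\phi_j(v_j)\rangle\big)^2+\lambda\|\theta\|_\kappa^2\Big\}.\tag{9}$$

*Blocked rounds.* Each $\phi_j(v_j)$ is the mean of $n$ kernel features $\Phi_t$, one for each step of its monitor slot. Under (B), these $n$ features coincide. Jensen's inequality and $n\lambda\ge\sigma^2$ give

$$\lambda^{-1}\sum_j\phi_j(v_j)\otimes\phi_j(v_j)\preceq\sigma^{-2}\sum_t\Phi_t\otimes\Phi_t.$$

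The right side has $Jn\le W$ terms. Under (A), their times are distinct and lie in a window of length $N=W$. Thus $\ln\det(I+\mathbf G/\lambda)\le2\gamma_W\le J/2$. Each blocked round contributes a factor greater than $2$ to (8), so there are at most $J/(2\ln2)<3J/4$ of them.

*Rounds with a report.* In (9), take $\theta=h$ under (A) and $\theta=\bar h$ under (B). Every residual is at most $2\eta$, so the minimum is at most $4J\eta^2+\eta^2\le5J\eta^2$.

A report requires $u(x,\bar{\mathbf y})\ge3$, so $|\bar y_i-\mu_j(v_j)|\ge24\eta$ for the chosen index $i$. Since $|w_j-\bar y_i|\le4\eta$, we get $|w_j-\mu_j(v_j)|\ge20\eta$. The reported decision is covered, so the round contributes at least $200\eta^2$ to the left side of (9). There are at most $J/40$ such rounds.

The two counts sum to less than $J$, a contradiction. ∎

### B.2 Following the Reachable Set

**Lemma B.2.** Suppose epoch $e$ is good and $\mathcal R_{eN-1}\subseteq A_e$. Then $\mathcal R_t\subseteq A_{e+1}$ for all $t\in\mathcal T$ with $eN\le t<(e+2)N$.

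*Proof.* Let $S$ be the completed expansion and $\mu$ its predictor. By Lemma A.3, $|\mu-\bar h|\le\epsilon/4$ on $S\times\mathcal I$. No decision can be added by (4), so $S$ is $(3\epsilon/4,eN)$-closed.

For $t$ in the stated range, $\|h_t-\bar h\|_\infty\le2\eta\le\epsilon/4$. Thus $S$ is also $(\epsilon,t)$-closed. Starting from $\mathcal R_{eN-1}\subseteq A_e\subseteq S$, induction on $t$ gives $\mathcal R_t\subseteq S$.

If $x\in\mathcal R_t$ and $i\in\mathcal I_c$, then $c_i(x,t)\ge\epsilon$. Hence $\bar h(x,i)\ge3\epsilon/4$ and $\mu(x,i)\ge\epsilon/2$, so $x\in A_{e+1}$. ∎

### B.3 Near-Optimality Proof

*Proof of Theorem 2.5.* Work on the event used for Theorem 2.4. We have $\mathcal R_{-1}=A_0$, and the conclusion of Lemma B.2 for epoch $e$ gives its hypothesis for epoch $e+1$. By Lemmas A.2 and B.1, the algorithm stops only if some $A_{e+1}$ is empty. In that case $\mathcal R_t$ is empty from time $eN$ on. Thus $\mathcal R_t\subseteq S_t$ for all $t\ge N$.

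For $t$ in epoch $e+1$, the final predictor of epoch $e$ is within $\epsilon/4+2\eta\le\epsilon/2$ of $f(\cdot,t)$ on $A_{e+1}$. Its maximizer is therefore $\epsilon$-optimal over $A_{e+1}\supseteq\mathcal R_t$. ∎

*Proof of Corollary 2.6.* Minimality of $J$ gives $J\le4\gamma_W+1$. Since $\ell=O(\Lambda)$, we have $\eta=\Omega(\epsilon/\Lambda)$ and

$$W=O\big((1+B^2)\Lambda^5\sigma^2\gamma/\epsilon^2\big).$$

Under (A), it suffices that $LW\le\eta$. Under (B), both $\lceil J/k\rceil$ and $\sqrt k$ are at most $2J^{1/3}$, so it suffices that $2J^{1/3}LW\le\eta$. ∎

### B.4 Matérn Kernels

*Proof of Theorem 2.7.* Constants here depend only on the kernel and on $q$. Each $\bar h(\cdot,i)$ extends to a function $F$ on $\mathbb R^q$ whose Fourier transform satisfies

$$\int(1+|\xi|^2)^{\nu+q/2}|\hat F(\xi)|^2\,d\xi=O(B^2).$$

For $b\le1$, split $F$ at frequency $1/b$. By Cauchy–Schwarz, the high-frequency part is uniformly $O(Bb^\nu)$. Likewise, the derivatives of order $s=\lfloor\nu\rfloor+1$ of the low-frequency part are $O(Bb^{\nu-s})$. By Taylor's theorem, on every cube of side $b$ the function $F$ is within $C_0Bb^\nu$ of a polynomial of degree less than $s$. This polynomial is $O(B)$ on the cube. After rescaling the cube to $[0,1]^q$, its coefficient vector therefore has norm at most $C_1B$.

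Partition $[0,1]^q$ into cubes of side $b$. In each cube, keep a separate list of decisions, with labels for all $i\in\mathcal I$. Apply (2) with the $D_0=O(1)$ rescaled monomials as features and with $\lambda'=(\epsilon/(20C_1B))^2$ in place of $\lambda$. Omit the audit and the monitor. Expand repeatedly, and whenever the expansion is blocked, append an uncovered decision of $S$ and measure it for $n'$ steps.

By (8), a list of length $j$ satisfies $2^j\le(1+j/\lambda')^{D_0}$. Its length is thus at most some integer $J_0=O(\log(2+B/\epsilon))$, independent of $b$. Set

$$\eta'=\frac{\epsilon}{20\sqrt{J_0}},\qquad \frac1b=\Big\lceil(C_0B/\eta')^{1/\nu}\Big\rceil,\qquad n'=\Big\lceil\frac{2\Lambda\sigma^2}{\eta'^2}\Big\rceil,\qquad N'=b^{-q}J_0n'.$$

An expansion then completes within $N'$ steps.

With probability at least $1-\delta$, all slot averages of the noise over the horizon are at most $\eta'$ in absolute value. Noise, drift and approximation then put each label within $3\eta'$ of the local polynomial. At a covered decision, $\|a\|_1\le\sqrt{J_0}$, and the argument for (6) gives

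$$|\mu-\bar h|\le3\eta'\sqrt{J_0}+\epsilon/20+\eta'\le\epsilon/4.$$

Both conclusions of Lemma A.3 follow. Since $2\eta'\le\epsilon/4$, the inductions in the proofs of Theorem 2.4, Lemma B.2 and Theorem 2.5 apply with $\eta'$ and $N'$. ∎

## C Proofs of the Lower Bounds

### C.1 The Plateau

*Proof of Proposition 3.1.* Take $M$ decisions and $S_0=\mathcal X$. Let $L_x$ be $2\epsilon$ divided by the least distance between them. With $\alpha_t=\min\{Lt/(2\epsilon),1\}$, instance $x^*$ has

$$c_1(x,t)=\epsilon-2\epsilon\alpha_t+2\epsilon\alpha_t\mathbf 1\{x=x^*\}.$$

Then $x^*\in\mathcal R_t$ for all $t$. At time $t^*=\lfloor\epsilon/L\rfloor+1$, it is the only safe decision.

Let $\mathbb P_0$ be the law of the observations before $t^*$ when the last term is deleted. By the chain rule, the average over $x^*$ of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{x^*})$ is at most

$$\frac1M\cdot\frac\epsilon L\cdot\frac{\epsilon^2}{2\sigma^2}\le\frac18.$$

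By Pinsker's and Jensen's inequalities, the average probability that $x_{t^*}=x^*$ is at most $1/M+1/4\le1/2$.

For (A), use the kernel $\frac13\big(1+\alpha_t\alpha_{t'}(1+\mathbf 1\{x=x'\})\big)$. Its rank is at most $M+2$, and $c_1$ has norm at most $3\sqrt3\,\epsilon\le6\epsilon$.

For the Matérn model, place the decisions on a grid of spacing $b$. Extend the constant by a fixed smooth cutoff, and the indicator by a smooth bump of radius $b$. By scaling, the slices have norm $O(\epsilon b^{-\nu})$. This is at most $B$ for a suitable $b=\Theta((\epsilon/B)^{1/\nu})$. ∎

### C.2 Construction of the Corridor

**Domain** Let $P=r^8$ and $E=13(P+1)$. Take $\mathcal X=\{-E,\dots,E\}\subset\mathbb Z$, with $d(x,x')=|x-x'|$, $L_x=\epsilon$ and $S_0=\{0\}$. Then $|\mathcal X|\le27r^8\le5D^{4/3}$. For $p=1,\dots,P$, define the tent functions

$$\chi_p(x)=\max\Big\{0,\,1-\frac{|x-13(p+1)|}{13}\Big\},\qquad \chi_{-p}(x)=\chi_p(-x).$$

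They sum to at most $1$ and vanish for $|x|\le13$. Let $\iota(x)$ be the integer nearest to $x/13-1$. For $p\ge1$,

$$\iota(x)=p\ \Rightarrow\ \chi_p(x)>\tfrac12,\qquad\qquad \chi_p(x)>0\ \Rightarrow\ |\iota(x)-p|\le1.\tag{10}$$

Split $\{1,\dots,P\}$ into $r^2$ *sections* of $r^6$ consecutive indices. Split the negative indices symmetrically.

**Features** We use the construction of DeVore [18]. For a prime power $s\ge3$, take the normalized indicators of the graphs of the polynomials of degree at most two over $\mathbb F_s$. These are $s^3$ unit vectors in $\mathbb R^{s^2}$. Their pairwise inner products lie in $[0,2/s]$, because two such polynomials agree at no more than two points.

- With $s=r^3$, choose distinct *shared* vectors $\mathbf u_1,\dots,\mathbf u_P\in\mathbb R^{r^6}$. Use an orthogonal copy for the negative indices.
- With $s=r^2$, give the indices of each section distinct *private* vectors $\mathbf z_p\in\mathbb R^{r^4}$. Use mutually orthogonal copies for different sections.

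The total dimension is $4r^6$. Put

$$\mathbf u(x)=\sum_p\chi_p(x)\mathbf u_p,\quad \mathbf z(x)=\sum_p\chi_p(x)\mathbf z_p,\quad U_p(x)=\langle\mathbf u_p,\mathbf u(x)\rangle,\quad Z_p(x)=\langle\mathbf z_p,\mathbf z(x)\rangle.$$

Both $U_p$ and $Z_p$ linearly interpolate values in $[0,1]$ at the multiples of $13$, so they are $1/13$-Lipschitz. Both vanish at $0$ and on the half of $\mathcal X$ opposite to $p$. Moreover,

$$\chi_p\le U_p\le\chi_p+\frac2{r^3},\qquad \chi_p\le Z_p\le\chi_p+\frac2{r^2},\qquad |U_p-Z_p|\le\frac2{r^2}.\tag{11}$$

Define three *profiles*:

$$\rho_{\rm start}(x)=\epsilon\max\{-1,\,2-|x|/2\},\qquad \rho_{\rm flat}(x)=2\epsilon,\qquad \rho_{\rm end}(x)=\rho_{\rm start}(E-|x|).$$

The kernel is the inner product of the features

$$\frac1{\sqrt5}\Big(\mathbf u(x),\ \mathbf z(x),\ \frac{\rho_{\rm start}(x)}{2\epsilon},\ 1,\ \frac{\rho_{\rm end}(x)}{2\epsilon}\Big).$$

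It has rank at most $D$ and diagonal at most $1$.

**Time dependence** Put

$$n_0=\Big\lfloor\frac{\sigma^2}{1000\epsilon^2}\Big\rfloor\ge1,\qquad \tau=r^6n_0,\qquad H=\frac{r^2\tau}4.$$

Divide time into periods of length $6H$, and let $t$ now denote time within a period. The profile $\rho_t$ and the amplitude $\alpha_t$ interpolate linearly between these values:

| $t$ | $0$ | $H$ | $2H$ | $3H$ | $4H$ | $5H$ | $6H$ |
|---|---|---|---|---|---|---|---|
| $\rho_t$ | start | start | flat | end | end | flat | start |
| $\alpha_t$ | 0 | 1 | 1 | 1 | 0 | 0 | 0 |

The constraint is $c_1(\cdot,t)=\rho_t-F_t$, where the hazard $F_t$ is set by one *option* per period. The null option has $F_t=0$. The other options are the pairs $(p,b)$ with $1\le|p|\le P$ and $1\le b\le3H/\tau$, for which

$$F_t=6\epsilon\alpha_t\big((1-\beta_t)Z_p+\beta_tU_p\big).$$

Here $\beta_t$ is $0$ up to time $(b-1)\tau$, is $1$ from time $b\tau$ on, and is linear in between. The number of options is $O=1+\frac32r^{10}\le2r^{10}$.

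**Lemma C.1.** Every sequence of options gives a trackable instance satisfying Assumption 2.1(B) with the constants of Theorem 3.2.

*Proof.* The slope in $x$ is at most $\epsilon/2+6\epsilon/13<\epsilon$. The coefficient vector of each slice has norm at most $\sqrt{5(36+4)}\,\epsilon\le15\epsilon$. By (11), the drift per step is at most

$$\frac{3\epsilon}H+\frac{6\epsilon}H+\frac{12\epsilon}{r^2\tau}=\frac{48\epsilon}{r^8n_0}\le\frac{10^5\epsilon^3}{\sigma^2r^8}\le\frac{10^6\epsilon^3}{\sigma^2D^{4/3}}.$$

A decision with margin $2\epsilon$ certifies its neighbors with margin $\epsilon$. The origin has margin $2\epsilon$ during $[0,2H]$. At time $2H$, at least one half of $\mathcal X$ has margin $2\epsilon$ throughout, so its endpoint joins the moving reachable set. That endpoint keeps margin $2\epsilon$ until time $5H$, when all of $\mathcal X$ has margin $2\epsilon$. The origin then rejoins the set and remains in it into the next period. ∎

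### C.3 Every Crossing Is Risky

**Lemma C.2.** Let $x_0,\dots,x_{3H}$ be safe under the null option. Then there are an option $(p,b)$ and a time $t\le3H$ such that $x_t$ is unsafe under that option and

$$\sum_{s<t}F_s(x_s)^2\le\sigma^2.$$

*Proof.* Safety forces $|x_t|\le4$ for $t\le H$, and $|x_{3H}|\ge E-4$. By symmetry, assume $x_{3H}>0$. Then $\iota(x_t)=-1$ for $t\le H$, and $\iota(x_{3H})=P$.

For $j=0,\dots,r^2$, let $\theta_j$ be the first time with $\iota(x_t)\ge jr^6$. These times lie in $(H,3H]$, and $2H<r^2\tau$. Hence $\theta_{j+1}-\theta_j<\tau$ for some $j$. Put $a=jr^6$. By (10),

$$\chi_p(x_s)=0\quad\text{for all }p>a\text{ and }s<\theta_j.\tag{12}$$

We claim that there are $p>a$ and $t\in[\theta_j,\theta_{j+1}]$ with

$$\iota(x_t)=p,\qquad \sum_{s<t}\chi_p(x_s)<n_0.\tag{13}$$

Suppose not. Whenever $\iota(x_t)$ sets a new record $p>a$ in this interval, some earlier $x_s$ has $\chi_p(x_s)>0$. By (10), the previous record was then $p-1$. So all of $a+1,\dots,a+r^6$ are visited by time $\theta_{j+1}$, and each satisfies $\sum_{s<\theta_{j+1}}\chi_p(x_s)\ge n_0$. Sum over these $p$, using (12) and $\sum_p\chi_p\le1$. This gives $\theta_{j+1}-\theta_j\ge r^6n_0=\tau$, a contradiction.

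Take $p$ and $t$ from (13), and let $b=\lfloor\theta_j/\tau\rfloor$. Since $H\ge\tau$, the pair $(p,b)$ is an option. At time $t$ we have $\alpha_t=\beta_t=1$, so $F_t(x_t)>3\epsilon$ and $x_t$ is unsafe.

The section of $p$ contains only indices greater than $a$. By (12), $Z_p(x_s)=0$ for $s<\theta_j$. For $s\ge\theta_j$ we have $\beta_s=1$. The private term of the hazard is therefore never observed, and

$$0\le F_s(x_s)\le6\epsilon\beta_sU_p(x_s)\quad\text{for all }s.$$

Fewer than $3\tau$ times $s<t$ have $\beta_s>0$. By (11) and (13),

$$\sum_{s<t}F_s(x_s)^2\le72\epsilon^2\Big(n_0+3\tau\cdot\frac4{r^6}\Big)=936\,\epsilon^2n_0\le\sigma^2.\qquad∎$$

*Proof of Theorem 3.2.* Before the run, draw the options of all periods independently and uniformly. Condition on the history before a period, with no failure so far. Let $\mathbb P_o$ be the law of the period under option $o$, and let $\mathbb P_0$ correspond to the null option.

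For a non-null option $o$, let $\zeta$ be the first time $t\le3H$ with $\sum_{s\le t}F_s(x_s)^2>\sigma^2$, or $3H$ if there is none. Terms after the algorithm stops are taken to be zero. Let $\mathcal F_o$ be the event that some $x_t$ with $t\le\zeta$ is unsafe under $o$. This event is determined before the observation at time $\zeta$. Up to that point, the likelihood ratio $d\mathbb P_0/d\mathbb P_o$ is

$$\mathcal L=\exp\sum_{s<\zeta}\Big(\frac{F_s(x_s)\varepsilon_s^1}{\sigma^2}-\frac{F_s(x_s)^2}{2\sigma^2}\Big),$$

where $\varepsilon_s^1$ is the noise under $\mathbb P_o$. The variable $\mathcal L^2\exp\big(-\sigma^{-2}\sum_{s<\zeta}F_s(x_s)^2\big)$ is a stopped exponential martingale with mean one. Hence $\mathbb E_o\mathcal L^2\le e$, and Cauchy–Schwarz gives

$$\mathbb P_0(\mathcal F_o)^2\le e\,\mathbb P_o(\mathcal F_o).$$

Suppose the algorithm fails during the period with probability less than $1/2$ under $\mathbb P_0$. By Lemma C.2, $\sum_o\mathbb P_0(\mathcal F_o)\ge1/2$. Some option then has $\mathbb P_o(\mathcal F_o)\ge1/(4eO^2)$. In the other case, the null option itself has failure probability at least $1/2$. Either way, the conditional probability of failing during the period, averaged over the option, is at least

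$$\frac1{4eO^3}\ge\frac1{100r^{30}}.$$

Since $T\ge r^{38}\sigma^2/\epsilon^2$ and $6H=\frac32r^8n_0$, the horizon contains at least $600r^{30}$ full periods. The probability of never failing is thus at most $e^{-6}<0.01$. Some fixed sequence of options satisfies the same bound, and by Lemma C.1 it gives the required instance. ∎
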